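# Odd cuts, Hall violators, and the cost of finding an edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect matching of the complete graph $K^n$ crosses every odd cut. Faenza, Fiorini, Grappe and Tiwary showed that a cheap protocol for finding a crossing edge gives a small extended formulation of the perfect matching polytope, and asked whether sublinear communication suffices. The answer is known to be negative. In this paper, we determine the leading constant. For protocols that are always correct, with cost measured in the worst case, $n/2$ bits are necessary and $n/2+O(\log^2 n)$ bits are sufficient. Moreover, a protocol that computes the odd set slacks in expectation, and names a crossing edge whenever its output is nonzero, needs $n/2-O(\log n)$ bits, whatever its variance. So the formulation of size $2^{n/2+o(n)}$ of Faenza et al. cannot be improved in the exponent by finding edges. The method also determines the monotone formula size of perfect matching in $n\times n$ bipartite graphs: it lies between $\Omega(2^n)$ and $2^n n^{O(1)}$. More generally, for every $\mu<n$ we find, up to a polynomial factor, the monotone formula size needed to distinguish a perfect matching from a maximum matching of size at most $\mu$.

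## 1 Introduction

The perfect matching polytope of $K^n$, with $n$ even, is described by nonnegativity, the degree equations, and the inequalities $x(\delta(U))\ge1$ for odd sets $U$ [5]. By a theorem of Yannakakis [20], its extension complexity is the nonnegative rank of its slack matrix. The nontrivial entries of this matrix are $|\delta(U)\cap M|-1$, where $M$ is a perfect matching. Faenza, Fiorini, Grappe and Tiwary [6] identified nonnegative factorizations with randomized protocols that compute a matrix in expectation. Building on Kaibel, Pashkovich and Theis [9], they gave such a protocol with $n/2+O(\log n)$ bits for the odd set slacks.

Their paper ends with a possible route to smaller formulations. Suppose that Alice holds $U$ and Bob holds $M$. Once Bob knows one edge of $\delta(U)\cap M$, the slack can be computed in expectation with $O(\log n)$ more bits. They ask whether such an edge can be found with $o(n)$ bits.

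It cannot. This follows from Rothvoß's $2^{\Omega(n)}$ lower bound on the extension complexity [17]. It also follows from the argument of Raz and Wigderson [15], which applies to odd cuts (see [2, 3]). Later work treats approximate formulations [18] and semidefinite ones [13]. All these bounds leave the constant in the exponent undetermined. In particular, they do not say whether finding an edge can beat the $n/2$ bits of [6], or even match them.

The same gap exists in circuit complexity. By the Karchmer–Wigderson correspondence [10], finding an edge of a matching that violates a certificate of unmatchability is the communication form of computing matchings by monotone formulas. Raz and Wigderson [15] proved that bipartite perfect matching needs monotone formulas of size $2^{\Omega(n)}$. The recent account of Cavalar, Göös, Riazanov, Sofronova and Sokolov [3] gives this as the state of the art for formulas, and we know of no determination of the base of the exponential.

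**Our contribution.** We solve these search problems up to lower order terms. Throughout, $\lg$ is the binary logarithm. A search protocol may be randomized, but it must always end with a correct answer known to both players, and its cost is measured in the worst case.

- Let $s\le n/2$ be odd. Finding an edge of $M$ that leaves an $s$-set $U$, together with its end in $U$, takes at least $\frac12\lg\binom ns$ bits and at most $\frac12\lg\binom ns+O(\log^2n)$ bits. For the largest such $s$ it takes at least $n/2$ bits (Theorem 2).

- Call a protocol for the slack *witnessing* if it names a crossing edge whenever its output is nonzero. Every protocol obtained by the route of [6] is of this kind. For odd $3\le s\le n/2$, the optimal witnessing protocol for $s$-sets has complexity $\frac12\lg\binom ns\pm O(\log n)$ (Theorem 3). No assumption on the variance is needed. This is a bound for witnessing protocols, and not for arbitrary extended formulations.

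- Monotone formulas for perfect matching in $n\times n$ bipartite graphs have size $\Omega(2^n)$. Hence the formula that checks Hall's condition for each subset is optimal up to a polynomial factor. For $0\le\mu<n$, the smallest monotone formula that accepts the graphs with a perfect matching and rejects those with no matching larger than $\mu$ has size between $\Lambda$ and $n^{O(1)}\Lambda$, where
$$\Lambda=\Lambda(n,\mu):=\frac{n!\,(n-\mu)!}{(n-\lfloor\mu/2\rfloor)!\,(n-\lceil\mu/2\rceil)!}\qquad\text{(Theorem 5).}$$

The last bound is exponential for every constant ratio $\mu/n$. For instance, it is $(32/27)^{n/2}$ up to a polynomial factor when $\mu=n/2$. Arguments that bound randomized communication, such as that of [15], cannot give this. When $\mu/n$ is bounded away from $1$, a random edge of Bob's matching is a correct answer with constant probability.

Our lower bounds do not use set disjointness. Let $t$ be the number of correct answers to an input. We average a protocol over all relabelings of the vertices, after which each correct answer is given with probability exactly $1/t$. Averaging does not increase the trace norm, so it remains to estimate the trace norm of one explicit matrix with entries $1/t$.

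This method belongs to the family of spectral bounds for formula size of Koutsoupias [11], Laplante, Lee and Szegedy [12], and Høyer, Lee and Špalek [8]. The last of these papers allows weights of both signs and also averages over symmetries. The method is also an analytic relative of Razborov's rank method [16], which Pitassi and Robere [14] used to prove strongly exponential bounds for other functions. Our test matrix for odd cuts amounts to extrapolating from odd values of $t$ to $t=0$. Functionals of this type go back to Grigoriev [7], and one is used in [13]. What is new here is the evaluation of the bound for matchings, and the fact that it is attained.

Sections 2 and 3 contain definitions, and Section 4 proves the general bound. Section 5 gives the protocols, and Section 6 the matching lower bounds. Section 7 treats monotone formulas.

## 2 Preliminary definitions and results

We write $[n]=\{1,\dots,n\}$ and $(x)_d=x(x-1)\cdots(x-d+1)$.

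### 2.1 Matrix norms

We equip finite sets with the uniform probability measure. For real matrices $H,K$ indexed by $X\times Y$, let $\langle H,K\rangle=\mathbb E[HK]$. We denote by $\|H\|_{\rm tr}$, $\|H\|_F$ and $\|H\|_{\rm op}$ the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the vector of singular values of $H/\sqrt{|X||Y|}$. Then $\|H\|_F^2=\mathbb E[H^2]$, and
$$|\langle H,K\rangle|\le\|H\|_{\rm tr}\|K\|_{\rm op},\qquad \|H\|_{\rm tr}\le\sqrt{\operatorname{rank}H}\;\|H\|_F. \tag{1}$$

### 2.2 Functions on subsets of a given size

For $0\le d\le m/2$, let $W_d$ be the span of the polynomials
$$\chi=\prod_{i=1}^d(z_{u_i}-z_{v_i}),\qquad u_1,v_1,\dots,u_d,v_d\in[m]\text{ distinct}. \tag{2}$$
We evaluate a polynomial on a set through its characteristic vector. We use the following standard facts (see, e.g., [4]).

The spaces $W_d$ are absolutely irreducible and pairwise nonisomorphic representations of the symmetric group $\mathfrak S_m$. Their dimensions are
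$$D_d=\binom md-\binom m{d-1}=\binom md\frac{m-2d+1}{m-d+1}.$$
For $d\le\min\{c,m-c\}$, evaluation on $c$-subsets is injective on $W_d$. The space of all real functions on $c$-subsets of $[m]$ is the orthogonal direct sum of these copies of $W_d$.

### 2.3 Two counting facts

**Lemma 1.** *Suppose that each of at most $2^n$ objects is covered by at least a fraction $p>0$ of a set of candidates. Then some $\lceil n/p\rceil$ candidates cover all the objects.*

*Proof.* Draw that many candidates independently. The expected number of uncovered objects is at most $2^ne^{-n}<1$. ∎

When we discuss odd cuts, we use the notation
$$n=2N+2,\qquad s=2k+1\le n/2,\qquad\text{so that } 2k\le N.$$
The sum $\binom{2N}{2k}=\sum_j\binom Nj\binom N{2k-j}$ has $s$ terms, and the middle one is the largest. Hence
$$\binom ns=\frac{n(n-1)}{s(n-s)}\binom{2N}{2k}\le 2n\binom Nk^2. \tag{3}$$

## 3 Search games

A *search game* consists of finite input sets $X$ and $Y$, a finite set $E$ of answers, and a rectangle $R_e\subseteq X\times Y$ for each $e\in E$. The answer $e$ is *correct* for $(x,y)$ if $(x,y)\in R_e$. We write $t=t(x,y)$ for the number of correct answers, and require $t\ge1$. The mean of $t$ over $X\times Y$ is denoted by $\bar t$.

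### 3.1 Games relevant to this work

In the *odd cut game* $\mathrm{Cut}(n,s)$, Alice has an $s$-subset $U$ of $[n]$ and Bob has a perfect matching $M$ of $K^n$. An ordered pair $(u,v)$ is correct if $uv\in M$, $u\in U$ and $v\notin U$. Here
$$t=|\delta(U)\cap M|,\qquad |E|=n(n-1),\qquad \bar t=\frac{s(n-s)}{n-1}.$$
Since $U$ and its complement define the same cut, the assumption $s\le n/2$ loses nothing.

In the *Hall game* $\mathrm{Hall}(n,a,b)$, where $0\le b<a\le n$, Alice has sets $A,B\subseteq[n]$ with $|A|=a$ and $|B|=b$. Bob has a permutation $\pi$ of $[n]$, viewed as a perfect matching of $K_{n,n}$. A pair $(u,v)$ is correct if $\pi(u)=v$, $u\in A$ and $v\notin B$. Here
$$t=|\pi(A)\setminus B|,\qquad |E|=n^2,\qquad \bar t=\frac{a(n-b)}n.$$

A game is *symmetric* if a finite group $\Gamma$ acts on $X$, $Y$ and $E$ so that the following hold:

- the action preserves correctness and is transitive on $E$;
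- for each value of $t$, the triples $(x,y,e)$ with $e$ correct and with that value of $t(x,y)$ form a single orbit.

Both games are symmetric, with $\Gamma=\mathfrak S_n$ and $\Gamma=\mathfrak S_n\times\mathfrak S_n$ respectively. Indeed, given two triples with the same $t$, we can map one matching to the other edge by edge, preserving the marked edge and the position of every edge relative to Alice's sets.

### 3.2 Protocols

As in [6], a protocol is a binary tree. At each internal node, one player chooses a child with probabilities that depend on that player's input. The *complexity* is the height of the tree. The probability of reaching a given leaf is a function of $x$ times a function of $y$, so as a matrix it has rank at most one.

A *search protocol* always reaches a leaf, and each leaf carries an answer that is correct for every input that can reach it. Public coins do not help, since they can be fixed. If only Bob learns the edge, as in [6], then $2\lceil\lg n\rceil+1$ more bits make it known to both players, with its orientation.

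In a protocol that *computes a matrix in expectation*, one player outputs a nonnegative number at each leaf. The number depends on the leaf and on that player's input, and the expected output is the matrix entry. Such a protocol is *witnessing* if each leaf carries an answer that is correct whenever the leaf is reached and the output is nonzero. In other words, each rank-one term of the associated nonnegative factorization is supported in a single rectangle $R_e$.

In the reduction of [6], Bob first learns a crossing edge. He then sends another edge of $M$, chosen at random, and Alice's output is nonzero only if this second edge crosses. With one more bit for the orientation, that protocol is witnessing.

## 4 Protocols vs. the trace norm

**Theorem 1.** *Consider a symmetric game, one of its rectangles $R$, and a nonnegative function $q$ such that $q(t)$ is not identically zero. Let $\Phi_e$, for $e\in E$, be nonnegative matrices such that $\Phi_e$ is supported in $R_e$ and $\sum_e\Phi_e=q(t)$. Then*
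$$\sum_{e\in E}\operatorname{rank}\Phi_e\ \ge\ |E|\;\frac{\|q(t)/t\|_{\rm tr}^2}{\mathbb E\,[q(t)^2/t]},$$
*where the norm and the expectation are taken on $R$. In particular, every search protocol has at least $|E|\,\bar t\,\|1/t\|_{\rm tr}^2$ leaves.*

*Proof.* Let $R=R_{e_0}$. For $\gamma\in\Gamma$, define a matrix on $R$ by
$$\Psi_\gamma(x,y)=\Phi_{\gamma e_0}(\gamma x,\gamma y).$$
It has the same rank as $\Phi_{\gamma e_0}$.

Fix $(x,y)\in R$ and choose $\gamma$ uniformly. Then $(\gamma x,\gamma y,\gamma e_0)$ is uniform among the correct triples with the same value of $t$. Given its first two components, the third is therefore uniform among the $t$ correct answers. Hence
$$\mathbb E_\gamma\Psi_\gamma=q(t)/t.$$
Since $0\le\Psi_\gamma\le q(t)$, we also have $\mathbb E_\gamma\|\Psi_\gamma\|_F^2\le\mathbb E[q(t)^2/t]$. By convexity, (1) and the Cauchy–Schwarz inequality,
$$\|q(t)/t\|_{\rm tr}^2\le\Big(\mathbb E_\gamma\sqrt{\operatorname{rank}\Psi_\gamma}\,\|\Psi_\gamma\|_F\Big)^2\le\Big(\frac1{|E|}\sum_e\operatorname{rank}\Phi_e\Big)\,\mathbb E[q(t)^2/t].$$

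For a search protocol, take $q=1$ and let $\Phi_e$ be the probability of answering $e$. Its rank is at most the number of leaves that carry $e$. Finally, $\sum_e\sum_{R_e}1/t=|X||Y|$ and $\sum_e|R_e|=\bar t\,|X||Y|$. By symmetry, the mean of $1/t$ on $R$ is thus $1/\bar t$. ∎

## 5 Protocols

In this section we give three constructions. Like the protocol of [6], each starts from a covering family. Here it is Alice, rather than Bob, who chooses a member of the family.

### 5.1 Finding an edge in an odd cut

Say that a perfect matching $P$ *fits* $U$ if $|\delta(U)\cap P|=1$. A given $P$ fits exactly $n\binom Nk$ sets of size $s$. By symmetry and (3), a given $s$-set is fitted by a fraction
$$\frac{n\binom Nk}{\binom ns}\ \ge\ \sqrt{\frac{n}{2\binom ns}}$$
of all perfect matchings. By Lemma 1, there is a family of at most $\sqrt{2n\binom ns}+1$ perfect matchings such that every $s$-set is fitted by one of them.

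Alice names a member $P$ of this family that fits $U$. She also names the vertex $u_0\in U$ whose mate in $P$ is outside $U$. Bob follows the alternating cycle
$$u_0,\quad v_1=M(u_0),\quad u_1=P(v_1),\quad v_2=M(u_1),\quad\dots,\quad v_\ell=P(u_0),$$
where $M(u)$ and $P(u)$ denote mates. We allow $\ell=1$.

Let $y_0=1$, and for $1\le j\le\ell$ let $y_j$ indicate whether $v_j\in U$. Then $y_\ell=0$. No other edge of $P$ crosses the cut, so $y_j$ also indicates whether $u_j\in U$ for $0\le j<\ell$. Thus:

- $(u_{j-1},v_j)$ is correct exactly when $y_{j-1}=1$ and $y_j=0$;
- $(v_j,u_{j-1})$ is correct exactly when $y_{j-1}=0$ and $y_j=1$.

The players locate a step of the first kind by binary search. In each round, Bob names a vertex $v_j$ and Alice replies with $y_j$. After at most $\lceil\lg n\rceil$ rounds, Bob announces the answer. This proves the following.

**Proposition 1.** *The game $\mathrm{Cut}(n,s)$ has a deterministic search protocol of complexity $\frac12\lg\binom ns+O(\log^2n)$.*

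### 5.2 Computing the slack

For the slack, the binary search can be avoided. Alice sends the same first message. Bob gives each orientation $(u,v)$ of an edge of $M$ a weight $\omega(u,v)$. The weight is $0$ for the pairs $(u_{j-1},v_j)$, it is $2$ for the pairs $(v_j,u_{j-1})$, and it is $1$ for all other pairs.

The sequence $y_0,\dots,y_\ell$ has one more descent than it has ascents. So the weights of the correct answers sum to $t-1$.

Bob picks a vertex $u$ uniformly at random and sends $u$, $v=M(u)$ and $\omega(u,v)$. Alice outputs $n\,\omega(u,v)$ if $u\in U$ and $v\notin U$, and $0$ otherwise. The expected output is $t-1$, and a nonzero output certifies that $(u,v)$ is correct.

**Proposition 2.** *The slacks $|\delta(U)\cap M|-1$ of the $s$-sets are computed in expectation by a witnessing protocol of complexity $\frac12\lg\binom ns+O(\log n)$.*

### 5.3 Hall violators

We describe the third construction as a monotone formula in the edge variables $x_{uv}$ of $K_{n,n}$. Formulas have fan-in two, and their size is the number of leaves.

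We use the Karchmer–Wigderson correspondence [10]. Suppose that a monotone formula accepts every graph that Bob may hold and rejects every graph that Alice may hold. Then it yields a deterministic protocol, with the same tree, that finds an edge in Bob's graph and not in Alice's. Conversely, such a protocol yields such a formula. In the Hall game, Alice's graph consists of all edges except those from $A$ to the complement of $B$.

A given $a$-set contains a fraction
$$\frac{\binom a{b+1}}{\binom n{b+1}}=\frac{a-b}{n-b}\cdot\frac{\binom ab}{\binom nb}$$
of the $(b+1)$-subsets of $[n]$. By Lemma 1, there is a family $\mathcal A$ of at most $n^2\binom nb/\binom ab+1$ sets of size $b+1$ such that every $a$-set contains one of them. Consider
$$F_{a,b}=\bigwedge_{A_0\in\mathcal A}\ \mathrm{Th}_{b+1}\Big(\bigvee_{u\in A_0}x_{u1},\ \dots,\ \bigvee_{u\in A_0}x_{un}\Big).$$
Here $\mathrm{Th}_{b+1}$ tests whether at least $b+1$ of its arguments are true. It has monotone formulas of depth $O(\log n)$ [1, 19]. The formula $F_{a,b}$ checks Hall's condition on the sets in $\mathcal A$, which gives the following.

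**Proposition 3.** *There is a monotone formula $F_{a,b}$ of depth $\lg\big(\binom nb/\binom ab\big)+O(\log n)$ that accepts every bipartite graph with a perfect matching, and rejects every one in which some $a$ left vertices have at most $b$ neighbors.*

## 6 When naming an edge forces large size

We now estimate the trace norm in Theorem 1 for both games.

### 6.1 Odd cuts

Fix an answer $(u,v)$ and delete its two vertices. Its rectangle $R$ then consists of all pairs $(U',M')$, where $U'$ is a $2k$-subset of $[2N]$ and $M'$ is a perfect matching of $[2N]$. Write $|\delta(U')\cap M'|=2i$, so that $0\le i\le k$ and $t=2i+1$. For every fixed $M'$, the distribution of $i$ is
$$p_i=\frac{N!\;4^i}{(2i)!\,(k-i)!\,(N-k-i)!}\Big/\binom{2N}{2k}.$$
Our test matrix is
$$K(U',M')=(-1)^i\binom ki\Big/p_i.$$
Thus $\langle K,g(i)\rangle=\sum_i(-1)^i\binom ki g(i)$ for every function $g$. Let
$$c_k:=\sum_{i=0}^k\binom{2i}i4^{-i}=(2k+1)\binom{2k}k4^{-k}\le\sqrt s.$$
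The equality follows by induction, and the inequality is the standard bound $\binom{2k}k4^{-k}\le(2k+1)^{-1/2}$.

**Lemma 2.** *Every column $K(\cdot,M')$ lies in $W_{2k}$, and $\|K\|_{\rm op}^2\le s\,c_k/\binom Nk$.*

*Proof.* Fix $M'$. For $T\subseteq[2N]$, let $z_T=\prod_{w\in T}z_w$. Let $f(T)$ and $g(T)$ count the edges of $M'$ with two ends and with one end in $T$, respectively. Then
$$\sum_T\alpha^{f(T)}\beta^{g(T)}z_T=\prod_{ww'\in M'}\big(1+\alpha z_wz_{w'}+\beta(z_w+z_{w'})\big).$$
At $U'$, the right side equals $(1+\alpha+2\beta)^{k-i}(1+\beta)^{2i}$. Multiplying by $K$ and averaging over $U'$ gives
$$\sum_T\alpha^{f(T)}\beta^{g(T)}\,\mathbb E[Kz_T]=\big(1+\alpha+2\beta-(1+\beta)^2\big)^k=(\alpha-\beta^2)^k.$$
By the symmetries of $M'$, the number $\mathbb E[Kz_T]$ depends only on $f(T)$ and $g(T)$. Every monomial $\alpha^f\beta^g$ on the right has $2f+g=2k$. Hence $\mathbb E[Kz_T]=0$ whenever $|T|<2k$. The column is therefore orthogonal to $W_0,\dots,W_{2k-1}$, and lies in $W_{2k}$.

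The matrix $KK^{\mathsf T}$ is symmetric, commutes with $\mathfrak S_{2N}$, and has its image in the irreducible space $W_{2k}$. So it acts on $W_{2k}$ as a scalar, and $\|K\|_{\rm op}^2=\|K\|_F^2/D_{2k}$. Since $2k\le N$, we have
$$D_{2k}=\binom{2N}{2k}\Big(1-\frac{2k}{2N-2k+1}\Big)\ge\frac1s\binom{2N}{2k}. \tag{4}$$
Also $p_0=\binom Nk/\binom{2N}{2k}$ and $p_i/p_0=4^i(k)_i(N-k)_i/(2i)!$. Therefore
$$\|K\|_F^2=\sum_{i=0}^k\frac{\binom ki^2}{p_i}=\frac1{p_0}\sum_{i=0}^k\binom{2i}i4^{-i}\frac{(k)_i}{(N-k)_i}\le\frac{c_k}{p_0}.$$
Dividing by (4) completes the proof. ∎

The correlation of $K$ with $1/t$ is
$$\langle K,1/t\rangle=\sum_{i=0}^k\frac{(-1)^i}{2i+1}\binom ki=\int_0^1(1-y^2)^k\,dy=\frac1{c_k}.$$
By (1) and Lemma 2,
$$\|1/t\|_{\rm tr}^2\ \ge\ \frac{\binom Nk}{s\,c_k^3}\ \ge\ s^{-5/2}\binom Nk. \tag{5}$$
If $k\ge1$, then $\langle K,1\rangle=0$, so the same lower bound holds for $\|(t-1)/t\|_{\rm tr}^2$.

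**Theorem 2.** *Let $n$ be even and let $s\le n/2$ be odd. Every search protocol for $\mathrm{Cut}(n,s)$ has at least $\binom ns^{1/2}$ leaves. Hence the optimal complexity lies between $\frac12\lg\binom ns$ and $\frac12\lg\binom ns+O(\log^2n)$.*

*For the largest odd $s\le n/2$, there are at least $2^{(n-1)/2}$ leaves, and the optimal complexity lies between $n/2$ and $n/2+O(\log^2 n)$.*

*Proof.* By Theorem 1 and (5), the number of leaves is at least
$$n\,s(n-s)\cdot s^{-5/2}\binom Nk\ \ge\ \frac n{\sqrt s}\binom Nk\ \ge\ \sqrt{2n}\,\binom Nk.$$
By (3), this is at least $\binom ns^{1/2}$.

For the largest $s$ we have $k=\lfloor N/2\rfloor$. The standard bound $\binom{2j}j\ge4^j/\sqrt{4j}$ for $j\ge1$ gives $\binom Nk\ge2^N/\sqrt{n}$. So there are at least $2^{N+1/2}=2^{(n-1)/2}$ leaves. As the height is an integer, it is at least $n/2$. The upper bounds are Proposition 1. ∎

**Theorem 3.** *Let $n$ be even and let $3\le s\le n/2$ be odd. Every witnessing protocol that computes the slacks of the $s$-sets in expectation has at least $\binom ns^{1/2}/n^2$ leaves. Hence the optimal complexity of such a protocol is $\frac12\lg\binom ns\pm O(\log n)$. For all odd sets together, it is $n/2\pm O(\log n)$.*

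*Proof.* Let $\Phi_e$ be the contribution to the expected output of the leaves that carry $e$. This matrix is nonnegative, it is supported in $R_e$, and its rank is at most the number of those leaves. We apply Theorem 1 with $q(t)=t-1$. Since $q(t)^2/t\le s\le n/2$, the remark after (5) and inequality (3) show that the number of leaves is at least
$$n(n-1)\,s^{-7/2}\binom Nk\ \ge\ \frac{8(n-1)}{n^3}\binom ns^{1/2}\ \ge\ \frac1{n^2}\binom ns^{1/2}.$$
The upper bound is Proposition 2. For all odd sets together, Alice first announces $|U|$, and she uses the complement of $U$ if it is smaller. ∎

For comparison, protocols of variance zero need twice as many bits. The bound $\Omega(n)$ for such protocols is proved in [6]. The sharp form follows from the usual rank bound.

**Proposition 4.** *Let $n$ be even and let $3\le s\le n/2$ be odd. A protocol whose output always equals the slack of the given $s$-set has at least $\binom ns/(2n)$ leaves.*

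*Proof.* Replace each nonzero output by $1$. The new protocol computes the indicator matrix $G$ of $t>1$, so it has at least $\operatorname{rank}G$ leaves. On $R$, the column space of $G$ is invariant under $\mathfrak S_{2N}$. It is not orthogonal to $W_{2k}$, because $\langle K,G\rangle=-1$. It therefore contains $W_{2k}$, whose dimension is at least $\binom ns/(2n)$ by (4) and the equality in (3). ∎

### 6.2 Hall violators

For the Hall game, the trace norm can be computed exactly. Fix an answer and delete its two vertices. Put $m=n-1$ and $a'=a-1$. The rectangle $R$ now consists of all $((A',B),\pi)$, where $A',B\subseteq[m]$ have sizes $a'\ge b$ and $\pi\in\mathfrak S_m$. On $R$,
$$1/t=h(\pi A',B),\qquad\text{where}\quad h(A',B)=\frac1{1+|A'\setminus B|}.$$
Below, $d$ ranges over $0\le d\le\min\{b,n-a\}$. These are the indices for which $W_d$ occurs both on $a'$-sets and on $b$-sets. Let
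$$\sigma_d=\sqrt{\frac{(b)_d\,(m-a')_d}{(a')_d\,(m-b)_d}}.$$

**Lemma 3.** *We have*
$$\|1/t\|_{\rm tr}=\frac1{a(n-b)}\sum_d(n-2d)\sqrt{D_d}\,\sigma_d\qquad\text{and}\qquad\sum_dD_d\,\sigma_d^2=\binom mb\Big/\binom{a'}b.$$

*Proof.* Take a basis of $W_d$ that is orthonormal for an invariant inner product. Evaluate it on $a'$-sets and on $b$-sets. After rescaling by positive constants, we obtain orthonormal systems $(\varphi_{dj})_j$ and $(\psi_{dj})_j$. By Schur's lemma, every function $g(A',B)$ that is invariant under $\mathfrak S_m$ has an expansion
$$g(A',B)=\sum_d\hat g_d\sum_{j=1}^{D_d}\varphi_{dj}(A')\psi_{dj}(B),\qquad \hat g_d=\frac{\mathbb E[g(A',B)\chi(A')\chi(B)]}{\sqrt{r_{a'}r_b}}. \tag{6}$$
Here $\chi$ is any polynomial of the form (2), and
$$r_c=\frac{2^d(c)_d(m-c)_d}{(m)_{2d}}$$
is the mean of $\chi^2$ on $c$-sets. It is also the probability that $\chi$ is nonzero on a random $c$-set.

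Write $\varphi_{dj}(\pi A')=\sum_i\rho_d(\pi)_{ji}\varphi_{di}(A')$. Then
$$h(\pi A',B)=\sum_d\sum_{i,j}\frac{\hat h_d}{\sqrt{D_d}}\cdot\varphi_{di}(A')\psi_{dj}(B)\cdot\sqrt{D_d}\,\rho_d(\pi)_{ji}.$$
The products $\varphi_{di}\psi_{dj}$ are orthonormal functions of $(A',B)$. By Schur orthogonality, the functions $\sqrt{D_d}\,\rho_d(\pi)_{ji}$ are orthonormal on $\mathfrak S_m$. Up to signs, this is a singular value decomposition, so
$$\|1/t\|_{\rm tr}=\sum_dD_d^{3/2}\,|\hat h_d|. \tag{7}$$

We now compute $\hat h_d$. Condition on $\chi(A')\chi(B)\ne0$, so that each of the two sets contains one point from each of the $d$ pairs. The number $j$ of pairs on which they disagree is binomial with parameters $d$ and $1/2$, and $\chi(A')\chi(B)=(-1)^j$. Moreover $|A'\setminus B|=j+\tau$. Here $\tau$ is the contribution of the other $m-2d$ points, and it is independent of $j$. Since
$$\sum_j(-1)^j\binom dj\frac1{1+\tau+j}=\frac{d!\,\tau!}{(\tau+d+1)!},$$
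we obtain
$$\hat h_d=\sqrt{r_{a'}r_b}\;2^{-d}\,d!\;\mathbb E\Big[\frac{\tau!}{(\tau+d+1)!}\Big].$$

Let $l=a'-d-\tau$ be the size of the intersection of the two sets on the other points. It has probability
$$\binom{a'-d}l\binom{n-a-d}{b-d-l}\Big/\binom{m-2d}{b-d},\qquad 0\le l\le b-d.$$
We have $\binom{a'-d}l\frac{\tau!}{(\tau+d+1)!}=\binom al/(a)_{d+1}$. Vandermonde's identity then gives
$$\mathbb E\Big[\frac{\tau!}{(\tau+d+1)!}\Big]=\frac{\binom{n-d}{b-d}}{(a)_{d+1}\binom{m-2d}{b-d}}=\frac{(n-d)_{d+1}}{(a)_{d+1}\,(n-b)_{d+1}}.$$
Substituting $r_{a'}$ and $r_b$, and using $(n-d)_{d+1}/(m)_{2d}=(n-d)/(m)_d$, we find
$$\hat h_d=\frac{n-d}{a(n-b)}\binom md^{-1}\sigma_d.$$
Since $D_d=\binom md\frac{n-2d}{n-d}$, the first formula of the lemma follows from (7).

For the second formula, let $p=\binom{a'}b/\binom mb$, and apply (6) to the function $g$ that equals $1/p$ if $B\subseteq A'$ and $0$ otherwise. Given $B\subseteq A'$, the product $\chi(A')\chi(B)$ equals $1$ if each pair has one point in $B$ and one outside $A'$, and it equals $0$ otherwise. The former has probability $2^d(b)_d(m-a')_d/(m)_{2d}$. Hence $\hat g_d=\sigma_d$, and Parseval's identity gives $\sum_dD_d\sigma_d^2=\mathbb E[g^2]=1/p$. ∎

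**Theorem 4.** *Every search protocol for $\mathrm{Hall}(n,a,b)$ has at least $\binom nb/\binom ab$ leaves. Hence the optimal complexity is $\lg\big(\binom nb/\binom ab\big)+O(\log n)$. If $b=\lfloor(n-1)/2\rfloor$ and $a=b+1$, there are $\Omega(2^n)$ leaves.*

*Proof.* By Theorem 1 and Lemma 3, the number of leaves is at least
$$\frac n{a(n-b)}\Big(\sum_d(n-2d)\sqrt{D_d}\,\sigma_d\Big)^2. \tag{8}$$
Since $d\le b$ and $d\le n-a$, we have $n-2d\ge a-b$. Dropping the cross terms in the square, we see that (8) is at least
$$\frac{n(a-b)^2}{a(n-b)}\cdot\frac{\binom{n-1}b}{\binom{a-1}b}=(a-b)\,\frac{\binom nb}{\binom ab}.$$
The upper bound on the complexity follows from Proposition 3.

In the special case we have $a'=b$, so $\sigma_d=1$ for all $0\le d\le b$. For large $n$, there are $\Omega(\sqrt n)$ values of $d$ with $\sqrt n\le n-2d\le2\sqrt n$. Each of them has $\binom md=\Omega(2^n/\sqrt n)$, and hence $D_d=\Omega(2^n/n)$. The sum in (8) is therefore $\Omega(\sqrt n\,2^{n/2})$, and the factor in front is at least $1/n$. ∎

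## 7 Monotone formulas for matchings

**Theorem 5.** *Consider bipartite graphs with $n$ vertices on each side, and let $0\le\mu<n$. Let $L(n,\mu)$ be the least size of a monotone formula that accepts all graphs with a perfect matching and rejects all graphs with no matching of size $\mu+1$. Then*
$$\Lambda(n,\mu)\le L(n,\mu)\le n^{O(1)}\Lambda(n,\mu).$$
*Moreover, the perfect matching function has monotone formula size between $\Omega(2^n)$ and $n^{O(1)}2^n$, and monotone depth between $n-O(1)$ and $n+O(\log n)$.*

*Proof.* By König's theorem, a graph has no matching of size $\mu+1$ exactly when it has a vertex cover of size $\mu$. Such a cover consists of $b$ right vertices, for some $0\le b\le\mu$, and the complement of a set of $a=n-\mu+b$ left vertices. Those $a$ vertices have at most $b$ neighbors. For these parameters,
$$\frac{\binom nb}{\binom ab}=\frac{n!\,(n-\mu)!}{(n-b)!\,(n-\mu+b)!}.$$
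This is largest for $b=\lfloor\mu/2\rfloor$, where it equals $\Lambda(n,\mu)$.

A formula as in the theorem yields a search protocol for each of these Hall games, with the same number of leaves. So the lower bounds follow from Theorem 4. For the upper bounds, take the conjunction over $b$ of the formulas $F_{n-\mu+b,\,b}$ of Proposition 3. The perfect matching function is the case $\mu=n-1$, and $\Lambda(n,n-1)\le2^n$. ∎

To see the size of $\Lambda$, put $b=\lfloor\mu/2\rfloor$ and $c=\lceil\mu/2\rceil$, and write
$$\Lambda=\prod_{i=0}^{b-1}\frac{n-i}{n-c-i}.$$
Each factor is at least $e^{c/n}$. If $\mu\le n/2$, each factor is at most $1+2c/n$, and in any case $\Lambda\le2^n$. Thus $\lg\Lambda=\Theta(\mu^2/n)$ for $\mu\ge2$, and we obtain the following.

**Corollary 6.** *For $\mu=\mu(n)<n$, the size $L(n,\mu)$ is polynomial in $n$ if and only if $\mu=O(\sqrt{n\log n})$. It is $2^{\Omega(n)}$ whenever $\mu=\Omega(n)$.*

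The odd cut game corresponds to the *odd factor* function [2], which accepts a graph when all of its connected components have an even number of vertices.

**Corollary 7.** *For even $n$, the odd factor function of $n$-vertex graphs has monotone formula size between $2^{(n-3)/2}$ and $2^{n/2+O(\log^2n)}$.*

*Proof.* The function accepts every perfect matching, and it rejects the disjoint union of the cliques on an odd set and on its complement. A formula therefore gives a protocol that finds a crossing edge. Orienting the edge at most doubles the number of leaves, so Theorem 2 gives the lower bound.

Conversely, suppose that Bob's graph is accepted and Alice's is rejected. Bob pairs up the vertices within each of his components. Alice chooses an odd component of her graph, or its complement if that is smaller, calls it $U$, and announces its size. By Proposition 1, they find one of Bob's pairs with exactly one vertex in $U$. A binary search along a path of Bob's graph between these two vertices costs $O(\log^2n)$ bits. It ends at an edge that leaves $U$, and this edge is not in Alice's graph. ∎

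## 8 Concluding remarks

The route proposed in [6] reaches the exponent $1/2$ and goes no further. A formulation of the perfect matching polytope with a smaller exponent must use rank-one terms on which the slack is positive although no single edge crosses throughout. Such terms do occur in the protocol of [6], where Alice may infer a positive slack from a count alone. This is why Theorem 3 gives no bound on the extension complexity itself.

We leave two questions open. The first is whether the term $O(\log^2n)$ in Theorem 2 can be lowered to $O(\log n)$, as it can for the Hall game. The second concerns perfect matching in general graphs on $n$ vertices. Theorem 5 gives monotone formula size $\Omega(2^{n/2})$ for this function. Taking the disjunction of the bipartite formulas over the family of bipartitions in [6] gives size $2^nn^{O(1)}$. We do not know the correct base.
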